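# An Elementary Proof of the Error Exponents of Social Learning with Non-Bayesian Local Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—In social learning with non-Bayesian local updates, each agent raises its likelihood to a power of its own before the beliefs are pooled over the network. Bordignon, Kayaalp, Matta, and Sayed found the error exponent of this strategy and showed that suitable powers make it equal to the exponent of the centralized posterior. Their argument rests on the Gärtner-Ellis theorem. We prove their result in full, under the same assumptions, with no large-deviations theorem, change of measure, law of large numbers, or convex duality. The error probability is bounded on both sides using three moments of the belief ratio. The lower bound is one application of Hölder's inequality, following an idea used by Janson and Warnke in probabilistic combinatorics.**

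***Index Terms*—Social learning, Non-Bayesian update, Error exponents, Hölder's inequality, Distributed decision-making.**

## I. Introduction and Related Work

A network of $N$ agents must decide which hypothesis in a finite set $\Theta$, with $|\Theta|\ge 2$, is generating their observations. At time $i=1,2,\dots$, agent $k$ receives a sample $\boldsymbol{\xi}_{k,i}$ (random quantities are in bold). The vectors $(\boldsymbol{\xi}_{1,i},\dots,\boldsymbol{\xi}_{N,i})$ are independent and identically distributed over time. Agent $k$ knows only the likelihood $L_k(\xi|\theta)$ of its own sample. This is a density with respect to some $\sigma$-finite measure, so that continuous and discrete data are both covered.

The opinion of agent $k$ is a probability vector $\boldsymbol{\mu}_{k,i}$ on $\Theta$, called its *belief*. Each round consists of a local update followed by geometric pooling:

$$\boldsymbol{\psi}_{k,i}(\theta)\propto\boldsymbol{\mu}_{k,i-1}(\theta)\,L_k^{\gamma_k}(\boldsymbol{\xi}_{k,i}|\theta),\tag{1}$$

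$$\boldsymbol{\mu}_{k,i}(\theta)\propto\prod_{\ell=1}^N\boldsymbol{\psi}_{\ell,i}^{a_{\ell k}}(\theta).\tag{2}$$

Here $\gamma_k>0$, and the matrix $A=[a_{\ell k}]$ is left stochastic: its entries are nonnegative and each column sums to one. The choice $\gamma_k=1$ gives traditional social learning [2]–[4]. With general powers, (1)–(2) is the NB$^2$ strategy of Bordignon, Kayaalp, Matta, and Sayed [1].

The main theorem of [1] gives the exponential rate at which the error probability of every agent vanishes. It also identifies powers $\gamma_k$ for which this rate is that of the centralized Bayesian posterior. The proof sketched there computes a limiting log-moment-generating function (LMGF) and applies the Gärtner-Ellis theorem [5]. Properties of the rate function are then invoked to evaluate the exponent and to show that it is positive.

This work makes two contributions. First, we give a short and complete proof of that theorem, in which one chain of inequalities, (18) below, replaces the Gärtner-Ellis theorem, and Jensen's inequality replaces the study of the rate function. Second, we show that the same proof covers clusters of agents with identical data, a case stated in [1] without proof.

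The other general treatments known to us also rely on large-deviations theory. Huang and Wang [6], in work first presented in 2020, attain the centralized exponent in binary testing through the same reweighting, using the Gärtner-Ellis theorem. That theorem is also used in [7] for distributed inference over directed networks, and the monograph [4] develops the large-deviations approach to social learning. Finer asymptotics were recently obtained for binary Gaussian problems [8] and for an ideal decentralized classifier different from (1)–(2) [9]. Neither result covers the theorem considered here. Cerf and Petit [10] give a short proof of Cramér's theorem through superadditivity and convex duality. It concerns identically distributed summands, whereas (1)–(2) weights each sample according to its age.

Our tools have the following origins. The moment computation is the one in [1], and the upper bound is Chernoff's [11]. The closest antecedent of the lower bound is the work of Janson and Warnke on lower tails of sums of dependent indicators. They apply Hölder's inequality with an exponent tending to one, and they control the complementary event by a moment of lower order [12, Eqs. (19) and (30)]. Other ways of reversing the Chernoff bound appear in [13]–[15]. What we add is the observation that in social learning this device needs no quantitative estimates. It suffices to apply it just to the right of the largest minimizer of the growth rate of the moments.

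## II. Assumptions

We work under the three assumptions of [1].

**Assumption 1 (Strongly Connected Network).** *Every agent can be reached from every other agent along a directed path of positive weights, and $a_{kk}>0$ for some $k$.* □

The matrix $A$ is then primitive. By the Perron-Frobenius theorem [16, Sec. 8.5], there is a probability vector $v$ with $Av=v$, the Perron eigenvector, such that

$$\lim_{n\to\infty}[A^n]_{\ell k}=v_\ell>0\qquad\text{for all }\ell,k.\tag{3}$$

**Assumption 2 (Positive Initial Beliefs).** *All entries of the deterministic initial vectors $\mu_{k,0}$ are positive.* □

The prior of the centralized posterior is likewise taken to be positive.

**Assumption 3 (Global Identifiability).** *Any two distinct hypotheses induce different distributions on the data of at least one agent.* □

## III. Performance Analysis

Probabilities and expectations are computed under the hypothesis denoted by $\theta_0$. Counting ties as errors, the error probability of agent $k$ at time $i$ is

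$$p_{k,i,\theta_0}\triangleq\mathbb{P}\big[\boldsymbol{\mu}_{k,i}(\theta)\ge\boldsymbol{\mu}_{k,i}(\theta_0)\text{ for some }\theta\ne\theta_0\big].\tag{4}$$

To state the theorem in its original form, define for $\theta\neq\theta_0$ the weighted log-likelihood ratio, its LMGF, and the Fenchel-Legendre transform of the latter:

$$\boldsymbol{\lambda}_{i,\theta_0\theta}\triangleq\sum_{\ell=1}^N v_\ell\gamma_\ell\log\frac{L_\ell(\boldsymbol{\xi}_{\ell,i}|\theta_0)}{L_\ell(\boldsymbol{\xi}_{\ell,i}|\theta)},\tag{5}$$

$$\Lambda_{\theta_0\theta}(t)\triangleq\log\mathbb{E}\exp\{t\boldsymbol{\lambda}_{i,\theta_0\theta}\},\tag{6}$$

$$\Lambda^\star_{\theta_0\theta}(x)\triangleq\sup_{t\in\mathbb{R}}\big[tx-\Lambda_{\theta_0\theta}(t)\big].\tag{7}$$

We use (7) only as notation for the number $\Lambda^\star_{\theta_0\theta}(0)=-\inf_t\Lambda_{\theta_0\theta}(t)$.

**Theorem 1 (Error Exponents [1, Thm. 1]).** *Let Assumptions 1–3 hold, and let the data of different agents be independent. Suppose that, for every ordered pair $(\theta_0,\theta)$ of distinct hypotheses,*

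$$\Lambda_{\theta_0\theta}(t)<\infty\qquad\text{for all }t\in\mathbb{R}.\tag{8}$$

*Then the NB$^2$ strategy satisfies, for every agent $k$ and every $\theta_0$,*

$$\lim_{i\to\infty}-\frac1i\log p_{k,i,\theta_0}=\mathscr{E}_{\theta_0}\triangleq\min_{\theta\ne\theta_0}\Lambda^\star_{\theta_0\theta}(0)>0.\tag{9}$$

*Moreover, $\mathscr{E}_{\theta_0}$ equals the error exponent of the centralized Bayesian posterior when, for some constant $c>0$,*

$$\gamma_k=\frac{c}{v_k},\qquad k=1,\dots,N.\tag{10}$$

*Proof:* Fix $\theta\ne\theta_0$, and introduce the likelihood ratios and belief ratios

$$\boldsymbol{z}_{\ell,i}\triangleq\frac{L_\ell(\boldsymbol{\xi}_{\ell,i}|\theta)}{L_\ell(\boldsymbol{\xi}_{\ell,i}|\theta_0)},\qquad\boldsymbol{r}_{k,i}\triangleq\frac{\boldsymbol{\mu}_{k,i}(\theta)}{\boldsymbol{\mu}_{k,i}(\theta_0)}.\tag{11}$$

Almost surely $\boldsymbol{z}_{\ell,i}$ is finite. It is also positive, since otherwise $\Lambda_{\theta_0\theta}(1)=\infty$. Hence all beliefs stay positive. The same argument with the hypotheses exchanged shows that $L_\ell(\cdot|\theta)$ has no mass where $L_\ell(\cdot|\theta_0)$ vanishes, so that $\mathbb{E}\boldsymbol{z}_{\ell,i}=1$. By independence across agents,

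$$f(t)\triangleq\Lambda_{\theta_0\theta}(-t)=\sum_{\ell=1}^N f_\ell(v_\ell\gamma_\ell t),\qquad f_\ell(t)\triangleq\log\mathbb{E}\boldsymbol{z}_{\ell,i}^{\,t}.\tag{12}$$

No summand equals $-\infty$, so each $f_\ell$ is finite on $\mathbb{R}$ by (8). It is then differentiable by dominated convergence, because $|z^{t+h}-z^t|/|h|\le z^{t+1}+z^{t-1}$ for $z>0$ and $0<|h|\le1$.

*Step 1: The moments of the belief ratio have exponential rate $f$.* The normalizing constants in (1)–(2) cancel in the ratios, leaving

$$\log\boldsymbol{r}_{k,i}=\sum_{\ell=1}^N a_{\ell k}\big(\log\boldsymbol{r}_{\ell,i-1}+\gamma_\ell\log\boldsymbol{z}_{\ell,i}\big).\tag{13}$$

Fix an agent $k$. Iterating (13) gives

$$\log\boldsymbol{r}_{k,i}=b_i+\sum_{n=1}^i\sum_{\ell=1}^N[A^n]_{\ell k}\,\gamma_\ell\log\boldsymbol{z}_{\ell,i-n+1},\tag{14}$$

where $b_i=\sum_\ell[A^i]_{\ell k}\log r_{\ell,0}$ is deterministic and bounded. Put $M_i(t)\triangleq\mathbb{E}\boldsymbol{r}_{k,i}^{\,t}$. The summands in (14) are independent, and therefore

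$$\frac1i\log M_i(t)=\frac{t\,b_i}{i}+\frac1i\sum_{n=1}^i\sum_{\ell=1}^N f_\ell\big([A^n]_{\ell k}\gamma_\ell t\big)\ \xrightarrow{\,i\to\infty\,}\ f(t).\tag{15}$$

The limit holds because the inner sums tend to $f(t)$ by (3), and hence so do their averages.

*Step 2: The function $f$ has a negative minimum.* Since $\mathbb{E}\boldsymbol{z}_{\ell,i}=1$, Jensen's inequality for $z\mapsto z^t$ gives

$$f_\ell(t)\le0\ \text{ if }0<t<1,\qquad f_\ell(t)\ge0\ \text{ otherwise}.\tag{16}$$

For the agent provided by Assumption 3, $\boldsymbol{z}_{\ell,i}$ is not almost surely constant, and the first inequality is strict. Thus $f(t)<0$ for small $t>0$, while $f(t)\ge0$ for $t\le0$ and for $t\ge1/\min_\ell(v_\ell\gamma_\ell)$. The global minimizers of the continuous function $f$ therefore form a nonempty compact subset of $(0,\infty)$. Let $s$ be the largest one. Then

$$f(s)=-\Lambda^\star_{\theta_0\theta}(0)<0,\qquad f'(s)=0,\qquad f(t)>f(s)\ \text{ for }t>s.\tag{17}$$

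*Step 3: The pairwise error probability has exponential rate $f(s)$.* Let $q_i=q_i(\theta)\triangleq\mathbb{P}[\boldsymbol{r}_{k,i}\ge1]$. Markov's inequality gives $q_i\le M_i(s)$, so $\limsup_i\frac1i\log q_i\le f(s)$.

For the lower bound, take $s<t<u$. Then

$$\boxed{\;M_i(t)-M_i(s)\ \le\ \mathbb{E}\big[\boldsymbol{r}_{k,i}^{\,t}\,\mathbb{1}\{\boldsymbol{r}_{k,i}\ge1\}\big]\ \le\ M_i(u)^{t/u}\,q_i^{\,1-t/u}.\;}\tag{18}$$

The first inequality holds because $r^t\le r^s$ for $0<r<1$. The second is Hölder's inequality with exponents $u/t$ and $u/(u-t)$. Since $f(t)>f(s)$, (15) shows that the leftmost expression is at least $M_i(t)/2$ for large $i$. In particular $q_i>0$ for large $i$, and taking logarithms in (18) yields

$$\liminf_{i\to\infty}\frac1i\log q_i\ \ge\ \frac{uf(t)-tf(u)}{u-t}=f(t)-t\,\frac{f(u)-f(t)}{u-t}.\tag{19}$$

Choose $t=s+h$ and $u=s+2h$, and let $h\downarrow0$. Because $f'(s)=0$, both $f(t)$ and $f(u)$ equal $f(s)+o(h)$, so the right-hand side of (19) tends to $f(s)$. We conclude that

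$$\lim_{i\to\infty}-\frac1i\log q_i(\theta)=-f(s)=\Lambda^\star_{\theta_0\theta}(0)>0.\tag{20}$$

Claim (9) now follows from

$$\max_{\theta\ne\theta_0}q_i(\theta)\ \le\ p_{k,i,\theta_0}\ \le\ |\Theta|\max_{\theta\ne\theta_0}q_i(\theta).\tag{21}$$

*Step 4: The centralized posterior.* This posterior is produced by (1)–(2) in a network with a single agent, who observes all the data and uses the likelihood $\prod_\ell L_\ell$ with power $1$. That network satisfies Assumptions 1–3, and its function (12) is $f^{\rm cen}(t)=\sum_\ell f_\ell(t)$, which is finite. Hence (9) applies to it. Under (10) we have $f(t)=f^{\rm cen}(ct)$, so the two functions have the same minimum for every $\theta\ne\theta_0$. The two exponents are therefore equal. ■

Apart from (3) and elementary analysis, the proof uses only the inequalities of Markov, Jensen, and Hölder. Table I compares it with the Gärtner-Ellis route, with the standard proof of that theorem [5, Sec. 2.3] written out. The moment limit (15), the Chernoff bound, and the union bound are common to both.

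**TABLE I.** The steps in which the two proofs differ.

| Task | Gärtner-Ellis route | This proof |
|---|---|---|
| Lower bound | Tilt the distribution, prove concentration under the tilted law, and undo the tilt on a small interval | Inequality (18) |
| Matching the two bounds | Show that the infima of the rate function over $x<0$ and over $x\le0$ both equal its value at $0$ | $f'(s)=0$ |
| Positive exponent | Show that the rate function vanishes only at $\mathbb{E}\boldsymbol{\lambda}_{i,\theta_0\theta}$, and that this mean is positive | Already contained in (17) |

Inequality (18) also explains why the Chernoff bound gives the right exponent. Correct pairwise decisions contribute at most $M_i(s)$ to any moment of order greater than $s$, which is an exponentially small share. These moments are thus carried by the error event, and two of them suffice to bound its probability from below.

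## IV. Illustrative Examples

The bounds in Step 3 are explicit for Gaussian data. Let $\boldsymbol{\xi}_{\ell,i}$ have unit variance and mean $m_\ell(\theta)$ under hypothesis $\theta$, and put $D_\ell=(m_\ell(\theta)-m_\ell(\theta_0))^2/2$. Then $f_\ell(t)=D_\ell\,t(t-1)$, and

$$f(t)=\alpha t^2-\beta t,\qquad\alpha=\sum_{\ell=1}^N(v_\ell\gamma_\ell)^2D_\ell,\qquad\beta=\sum_{\ell=1}^N v_\ell\gamma_\ell D_\ell.\tag{22}$$

The minimizer is $s=\beta/(2\alpha)$. For $s<t<u$, Step 3 reads

$$-\alpha\,tu\ \le\ \liminf_{i\to\infty}\frac1i\log q_i\ \le\ \limsup_{i\to\infty}\frac1i\log q_i\ \le\ -\alpha s^2.\tag{23}$$

The two ends meet as $t$ and $u$ approach $s$. The Cauchy-Schwarz inequality, which corresponds to $u=2t$, would lose a factor of two in the exponent. The pairwise exponent is $\beta^2/(4\alpha)$, and under (10) it takes the centralized value $\frac14\sum_\ell D_\ell$.

### A. Highly Dependent Data

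Suppose now, as in [1, Sec. IV-A], that the agents are partitioned into clusters. Under every hypothesis, the members of a cluster observe the same sample and share the same likelihood, while different clusters have independent data. Write $\mathcal{C}_k$ for the cluster containing agent $k$.

**Corollary 1 (Clusters).** *In this model, let Assumptions 1–3 hold, together with (8) for every ordered pair of distinct hypotheses. Then (9) holds. The exponent equals that of the centralized posterior when, for some $c>0$,*

$$\gamma_k=\frac{c}{v_k|\mathcal{C}_k|},\qquad k=1,\dots,N.\tag{24}$$

*Proof:* The agents in a cluster $\mathcal{C}$ have a common likelihood ratio $\boldsymbol{z}_{\mathcal{C},i}$. Put $f_{\mathcal{C}}(t)=\log\mathbb{E}\boldsymbol{z}_{\mathcal{C},i}^{\,t}$. Once the terms of (14) are grouped by cluster, the summands are again independent, and the coefficient of $\log\boldsymbol{z}_{\mathcal{C},i-n+1}$ is

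$$\sum_{\ell\in\mathcal{C}}[A^n]_{\ell k}\gamma_\ell\ \xrightarrow{\,n\to\infty\,}\ w_{\mathcal{C}}\triangleq\sum_{\ell\in\mathcal{C}}v_\ell\gamma_\ell>0.\tag{25}$$

Convergence to positive limits is the only property of the coefficients used in the proof of (9). That proof therefore applies with clusters in place of the agents $\ell$, and with $f(t)=\Lambda_{\theta_0\theta}(-t)=\sum_{\mathcal{C}}f_{\mathcal{C}}(w_{\mathcal{C}}t)$.

The centralized posterior is the single-agent strategy fed with one sample per cluster, so $f^{\rm cen}(t)=\sum_{\mathcal{C}}f_{\mathcal{C}}(t)$. Under (24) every $w_{\mathcal{C}}$ equals $c$, and we conclude as in Step 4. ■

## V. Conclusion

The error exponent of the NB$^2$ strategy can be obtained directly from the moments of the belief ratio. Jensen's inequality shows that their exponential rate has a negative minimum. Markov's and Hölder's inequalities show that this minimum is also the rate of the pairwise error probability. The network enters only through the convergence in (3), and the comparison with the centralized posterior reduces to rescaling one variable. The argument does not determine the sub-exponential factors that distinguish one agent from another, which call for finer methods such as those of [6], [8], [9].
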